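\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Fb}{\bar F}
\newcommand{\eps}{\varepsilon}
\newcommand{\hVAR}{\mathrm{hVAR}}
\newcommand{\hNAAR}{\mathrm{hNAAR}}

\title{Causal direction from extremes of time series: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take two time series generated by a linear or nonlinear autoregression with heavy-tailed noise. Bodik, Pawlas and Palu\v{s} showed that the causal tail coefficient for time series equals one in a causal direction and is smaller than one in a non-causal direction. We give a short proof of this result under the original assumptions. It rests on a union bound and Fatou's lemma, and it uses nothing about regular variation beyond the definition. A single argument settles the non-causal direction in both models. As a complement, we show that the limit defining the coefficient exists in that direction, and we compute it.
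\end{abstract}

\noindent\textbf{Keywords:} Granger causality, causal tail coefficient, nonlinear time series, regular variation, heavy tails

\section{Introduction}

Large shocks can show which of two processes drives the other. A shock in the cause is passed on to the effect, whereas the effect also receives shocks of its own that never reach the cause. \citet{BPP} turned this asymmetry into a criterion for Granger causality in heavy-tailed autoregressions. Their main result has two halves, their Theorems 1 and 2. Our purpose is to prove both by elementary means.

The rest of this section reviews earlier work, explains the idea and fixes the notation. Section~\ref{s:main} states the models and the two theorems. Section~\ref{s:ext} gives the value of the coefficient and comments on confounders. Appendix~\ref{s:aux} holds two auxiliary propositions, and Appendix~\ref{s:proofs} holds the proofs of the theorems.

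\subsection{Existing work on the causal tail coefficient}

\citet{Gnecco} introduced the causal tail coefficient and evaluated it in linear structural causal models. \citet{RB} extended the evaluation to homogeneous models, and \citet{BK} treated linear and max-linear models together with statistical inference. These models have finitely many noise variables. For time series, \citet{BP} study a different coefficient, which also conditions on the past of the effect.

The only earlier proof of the two theorems that we know is that of \citet{BPP}. In the linear model, its causal half uses the association inequality of \citet{EPW}. Its non-causal half uses an exact conditional limit for infinite weighted sums (their Proposition 2). That limit requires three lemmas, a truncation argument and the max-sum equivalence for infinite series, and it must then be adapted to absolute values. The nonlinear model is handled separately, with a further proposition, a further lemma and a distinction of cases.

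We keep several ideas from that proof. An extreme of the effect is attributed to its own noise, the nonlinear recursion is majorized by a linear one, and in the causal direction the contribution of the cause is split off from the effect. The easy nonlinear case of Theorem~\ref{t:1} is unchanged. Our two estimates are also familiar. The upper bound is a weak form of the tail asymptotics for weighted sums \citep{Cline,Resnick}, and the lower bound is the usual one for long-tailed convolutions \citep[Chapter 2]{FKZ}. Both are proved here. The simplification consists in seeing that these crude estimates are enough.

\subsection{Motivating example and the main idea}\label{s:idea}

Let
\begin{equation}\label{e:ex}
X_t=\tfrac12X_{t-1}+\eps_t^X,\qquad Y_t=\tfrac12Y_{t-1}+\tfrac12X_{t-1}+\eps_t^Y,
\end{equation}
with independent standard Pareto noise, as in Example 1 of \citet{BPP}. We want to see that a large $Y_0$ does not force $X_0,\dots,X_p$ to be large.

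Infinitely many noise variables could be responsible for the event $Y_0>v$, but we follow only $\eps_0^Y$. It produces this event with probability about $1/v$, and it is independent of $\X$. On the other hand, old shocks are damped geometrically, so they matter only if they exceed geometrically growing thresholds. Adding up the probabilities of these exceedances gives $\pr(Y_0>v)=O(1/v)$. Hence a fixed positive share of the extremes of $\Y$ leaves $\X$ undisturbed.

\subsection{Preliminaries and notation}

Throughout, $(\X,\Y)^\top=((X_t,Y_t)^\top,t\in\mathbb Z)$ is strictly stationary, with marginal distribution functions $F_X,F_Y$. We write $x^+=\max(x,0)$ and $\E[W;A]=\E[W\mathbf 1_A]$.

The noise variables $\eps_t^X,\eps_t^Y$, $t\in\mathbb Z$, are iid with distribution function $F$. Their tail $\Fb=1-F$ is regularly varying with index $\theta>0$:
\[
\lim_{v\to\infty}\Fb(av)/\Fb(v)=a^{-\theta}\qquad\text{for all }a>0.
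\]
Neither continuity of $F$ nor a balance between its two tails is assumed. As usual, and as in the original proof, the noise from time $t$ onwards is independent of the path $(X_s,Y_s)_{s<t}$. We list the noise variables backwards from time zero:
\[
(\xi_1,\xi_2,\xi_3,\xi_4,\dots)=(\eps_0^Y,\eps_0^X,\eps_{-1}^Y,\eps_{-1}^X,\dots).
\]

Since $\Fb$ is monotone and $(v-r)/v\to1$, we have $\Fb(v-r)/\Fb(v)\to1$ for every real $r$. So if a noise variable $\eps$ is independent of a pair $(R,W)$ with $W\ge0$, Fatou's lemma gives
\begin{equation}\label{e:fatou}
\liminf_{v\to\infty}\frac{\E[W;R+\eps>v]}{\Fb(v)}
=\liminf_{v\to\infty}\E\Big[W\,\frac{\Fb(v-R)}{\Fb(v)}\Big]\ge\E W.
\end{equation}

\section{The causal tail coefficient for time series}\label{s:main}

For an extremal delay $p\in\mathbb N$, \citet{BPP} define
\begin{equation}\label{e:gamma}
\Gamma^{time}_{\X\to\Y}(p)=\lim_{u\to1^-}\E\Big[\max_{0\le j\le p}F_Y(Y_j)\Bigm|F_X(X_0)>u\Big].
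\end{equation}
Exchanging the two series gives $\Gamma^{time}_{\Y\to\X}(p)$.

\subsection{Models}

We recall their two models.

\begin{definition}[Heavy-tailed VAR model]
In the $\hVAR(q,\theta)$ model,
\[
X_t=\sum_{i=1}^q(\alpha_iX_{t-i}+\gamma_iY_{t-i})+\eps_t^X,\qquad
Y_t=\sum_{i=1}^q(\delta_iX_{t-i}+\beta_iY_{t-i})+\eps_t^Y,
\]
with non-negative coefficients. The coefficient matrices
$A_i=\left(\begin{smallmatrix}\alpha_i&\gamma_i\\ \delta_i&\beta_i\end{smallmatrix}\right)$
satisfy the stability condition $\det(I-\sum_iA_iz^i)\ne0$ for $|z|\le1$, and the process is given by its causal representation
\begin{equation}\label{e:ma}
(X_t,Y_t)^\top=\sum_{i\ge0}\Psi_i\,(\eps^X_{t-i},\eps^Y_{t-i})^\top,\qquad
\sum_{i\ge0}\Psi_iz^i=\Big(I-\sum_{i=1}^qA_iz^i\Big)^{-1}.
\end{equation}
Here $\X$ causes $\Y$ if some $\delta_i>0$, and $\Y$ causes $\X$ if some $\gamma_i>0$.
\end{definition}

The $\Psi_i$ are sums of products of the $A_j$, so their entries are non-negative. They decay geometrically, because the inverse in \eqref{e:ma} is analytic on a disc of radius greater than one. In particular, the summability condition in the original definition holds automatically.

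\begin{definition}[Heavy-tailed NAAR model]
In the $\hNAAR(q,\theta)$ model, the noise is non-negative and
\[
X_t=f_1(X_{t-1})+f_2(Y_{t-q})+\eps_t^X,\qquad
Y_t=g_1(Y_{t-1})+g_2(X_{t-q})+\eps_t^Y.
\]
Each $h\in\{f_1,f_2,g_1,g_2\}$ either vanishes identically, or is continuous and non-negative with $\lim_{x\to\infty}h(x)=\infty$ and $\lim_{x\to\infty}h(x)/x<1$. Here $\X$ causes $\Y$ if $g_2$ is not constant on the support of $X_0$, and $\Y$ causes $\X$ if $f_2$ is not constant on the support of $Y_0$.
\end{definition}

In both models, each of $X_0,Y_0$ is a noise variable plus an independent term. Both are therefore unbounded above, that is, $F_X<1$ and $F_Y<1$ everywhere. In the nonlinear model it follows that $\X$ causes $\Y$ exactly when $g_2\not\equiv0$, and that $\Y$ causes $\X$ exactly when $f_2\not\equiv0$.

\subsection{Causal direction}

The next two statements are Theorems 1 and 2 of \citet{BPP}.

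\begin{theorem}\label{t:1}
In the $\hVAR(q,\theta)$ and $\hNAAR(q,\theta)$ models, $\Gamma^{time}_{\X\to\Y}(q)=1$ whenever $\X$ causes $\Y$.
\end{theorem}

Feedback from $\Y$ to $\X$ is allowed. In our proof (Appendix~\ref{s:proofs}), the union bound reduces the association inequality to monotonicity in a single variable. This step uses the assumed regular variation, which the original proof of this half does not need.

\begin{theorem}\label{t:2}
In the $\hVAR(q,\theta)$ and $\hNAAR(q,\theta)$ models, $\Gamma^{time}_{\Y\to\X}(p)<1$ for every $p\in\mathbb N$ whenever $\Y$ does not cause $\X$.
\end{theorem}

The proof in Appendix~\ref{s:proofs} follows Subsection~\ref{s:idea} and shows that the upper limit of the conditional expectations is below one. The original argument is also a one-sided bound, and it takes the existence of the limit for granted. We prove existence separately in Theorem~\ref{t:3}.

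\section{Properties and extensions}\label{s:ext}

\subsection{Existence and value of the coefficient}

Fix $k$ and replace $\xi_k$ by a number $x$. Keep the other noise variables and the path before the time of $\xi_k$, and run the model equations forward. Call the resulting path $(X_t^k(x),Y_t^k(x))$, and put
\[
w_k=\lim_{x\to\infty}\frac{Y_0^k(x)}{x},\qquad
J=\{k:\ X_0^k(x),\dots,X_p^k(x)\text{ do not depend on }x\}.
\]
In the linear model, $w_k$ is the coefficient of $\xi_k$ in the representation \eqref{e:ma} of $Y_0$.

\begin{theorem}\label{t:3}
Under the assumptions of Theorem~\ref{t:2}, the numbers $w_k$ and the set $J$ are well defined and non-random, the limit $\Gamma^{time}_{\Y\to\X}(p)$ exists, and
\[
1-\Gamma^{time}_{\Y\to\X}(p)=\frac{\sum_{k\in J}w_k^\theta}{\sum_{k\ge1}w_k^\theta}\,
\Big(1-\E\max_{0\le j\le p}F_X(X_j)\Big).
\]
\end{theorem}

This is a time series analogue of the formulas of \citet[Lemma 1]{Gnecco} and \citet[Lemma 6]{RB}. In the linear case, a ratio of the same kind appears in Proposition 2 of \citet{BPP}. Appendix~\ref{s:proofs} derives the theorem from the same union bound by dominated convergence.

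\begin{example}
In \eqref{e:ex}, the variable $\eps^Y_{-i}$ has weight $2^{-i}$ and $\eps^X_{-i}$ has weight $i2^{-i}$. Both families of weights sum to $2$, and $J$ indexes the first family. Since $\theta=1$, we get $\Gamma^{time}_{\Y\to\X}(p)=\frac12+\frac12\E\max_{0\le j\le p}F_X(X_j)$, in agreement with Example 1 of \citet{BPP}.
\end{example}

\subsection{Confounders and unequal tails}

Let $\X,\Y$ be two components of a stable VAR process of any finite dimension, with real coefficients and mutually independent iid noise sequences. Suppose that no chain of non-zero coefficients leads from $\Y$ to $\X$, and that $\eps_0^X$ is unbounded above. Suppose also that $\eps_0^Y$ has a regularly varying tail $\Fb$, and that $\pr(|\eps|>v)=O(\Fb(v))$ for every noise variable $\eps$.

Let the $\xi_k$ now list the absolute values of all noise variables backwards from time zero. Then $Y_0$ satisfies \eqref{e:dom} below, and the proof of Proposition~\ref{p:cover} still gives $\pr(Y_0>v)=O(\Fb(v))$. Moreover, $\eps_0^Y$ is independent of $(Y_0-\eps_0^Y,X_0,\dots,X_p)$. The proof of Theorem~\ref{t:2} therefore applies, and the upper limit in the definition of $\Gamma^{time}_{\Y\to\X}(p)$ is below one. In this upper-limit form we obtain the first implication in Claim 1 of \citet{BPP}, which was supported there by a heuristic argument.

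\section{Conclusion}

To identify the causal direction, it suffices to know the tail of the conditioning variable up to a constant factor, and a union bound provides this. Exact asymptotics enter only for the existence and the value of the limit in the non-causal direction.

\appendix

\section{Auxiliary propositions}\label{s:aux}

Call a random variable $S$ \emph{dominated} if there are constants $K>0$ and $\rho>1$ with
\begin{equation}\label{e:dom}
S\le K+K\sum_{k\ge1}\rho^{-2k}\xi_k^+\quad\text{a.s.}
\end{equation}
Any bound of this type whose weights decay geometrically in the time lag can be put in this form.

\begin{proposition}\label{p:cover}
Let $S$ satisfy \eqref{e:dom}, and put $t_k=(\rho-1)\rho^k/(2K)$. There are $C>0$ and $\kappa\in(0,1)$ such that, for all large $v$,
\[
\{S>v\}\subseteq\bigcup_{k\ge1}\{\xi_k>t_kv\}\ \text{ a.s.},\qquad
\Fb(t_kv)\le C\kappa^k\Fb(v)\ \text{ for all }k\ge1.
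\]
In particular, $\pr(S>v)=O(\Fb(v))$.
\end{proposition}

\begin{proof}
If $v\ge2K$ and $\xi_k\le t_kv$ for all $k$, then $S\le K+v/2\le v$. Next, fix $\kappa\in(\rho^{-\theta},1)$. Regular variation gives $\Fb(\rho x)\le\kappa\Fb(x)$ for all large $x$. Iterating, we get $\Fb(t_kv)\le\kappa^k\Fb(t_0v)$ for all large $v$ and all $k$. Finally, $\Fb(t_0v)/\Fb(v)\to t_0^{-\theta}$.
\end{proof}

\begin{proposition}\label{p:dom}
In the $\hVAR(q,\theta)$ model, $X_0$ and $Y_0$ are dominated. In the $\hNAAR(q,\theta)$ model with $f_2\equiv0$, $Y_0$ is dominated.
\end{proposition}

\begin{proof}
The linear case follows from \eqref{e:ma}, since the $\Psi_i$ are non-negative and decay geometrically.

In the nonlinear case $X_t,Y_t\ge0$, and there are $a>0$ and $b\in(0,1)$ with $h(x)\le a+bx$ for $x\ge0$ and $h=f_1,g_1,g_2$. Take $L>0$ so large that $c=b(1+L)/L<1$. Then $V_t=Y_t+LX_{t-q+1}$ satisfies
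\[
V_t\le cV_{t-1}+(1+L)a+\eps_t^Y+L\eps^X_{t-q+1}.
\]
By stationarity, $c^nV_{-n}\to0$ in probability, hence a.s.\ along a subsequence. Iteration thus yields
\[
Y_0\le V_0\le\sum_{i\ge0}c^i\big((1+L)a+\eps^Y_{-i}+L\eps^X_{-i-q+1}\big)\quad\text{a.s.}\qedhere
\]
\end{proof}

\section{Proofs}\label{s:proofs}

\noindent\textbf{Observation.} To evaluate or bound the limit \eqref{e:gamma}, we may condition on $X_0>v$ and let $v\to\infty$. Indeed, $\{F_X(X_0)>u\}$ equals $\{X_0>v\}$ or $\{X_0\ge v\}$ for some $v=v(u)\to\infty$, and conditioning on $X_0\ge v$ is the limit of conditioning on $X_0>v'$ as $v'\uparrow v$. The same holds for $Y_0$.

\begin{proof}[Proof of Theorem~\ref{t:1}]
It suffices to find $r\in\{1,\dots,q\}$ such that
\begin{equation}\label{e:goal}
\lim_{v\to\infty}\pr(Y_r\le\lambda\mid X_0>v)=0\qquad\text{for every }\lambda\in\mathbb R,
\end{equation}
because then $\liminf_v\E[F_Y(Y_r)\mid X_0>v]\ge F_Y(\lambda)$ for every $\lambda$. In the nonlinear model $r=q$ works, since $Y_q\ge g_2(X_0)$ and $g_2(x)\to\infty$.

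In the linear model, choose $r$ with $\delta_r>0$ and put $R=Y_r-\delta_rX_0$. By the equation for $Y_r$ and \eqref{e:ma}, $R$ is a series in the independent noise variables with non-negative coefficients. Hence $\pr(R\le y\mid\xi_k=x)$ is non-increasing in $x$, so $\pr(R\le y\mid\xi_k>t)\le\pr(R\le y)$ for all $y$ and $t$. Propositions~\ref{p:cover} and~\ref{p:dom}, with $S=X_0$, give for large $v$
\begin{align*}
\pr(Y_r\le\lambda,\ X_0>v)&\le\sum_{k\ge1}\pr(R\le\lambda-\delta_rv,\ \xi_k>t_kv)\\
&\le\pr(R\le\lambda-\delta_rv)\sum_{k\ge1}\Fb(t_kv)=o(\Fb(v)).
\end{align*}
By \eqref{e:fatou} with $W=1$ and $\eps=\eps_0^X$, we have $\liminf_v\pr(X_0>v)/\Fb(v)\ge1$. This proves \eqref{e:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
Put $R=Y_0-\eps_0^Y$ and $W=1-\max_{0\le j\le p}F_X(X_j)$. Then $W>0$, because $F_X<1$. The equation for $\X$ does not involve $\Y$, so $(R,W)$ is a function of $\eps_0^X,\dots,\eps_p^X$ and the path before time $0$. It is therefore independent of $\eps_0^Y$. Propositions~\ref{p:cover} and~\ref{p:dom} give a constant $D$ with $\pr(Y_0>v)\le D\Fb(v)$ for large $v$. By \eqref{e:fatou},
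\[
\liminf_{v\to\infty}\E[W\mid Y_0>v]\ \ge\ \liminf_{v\to\infty}\frac{\E[W;R+\eps_0^Y>v]}{D\Fb(v)}\ \ge\ \frac{\E W}{D}\ >\ 0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:3}]
In both models, each equation adds to a noise variable finitely many terms $h(Z)$, where $Z$ is an earlier value of the process. Either $h\equiv0$, or $h(z)\to\infty$ and $h(z)/z$ has a finite limit as $z\to\infty$. By induction on $t$, each of $X_t^k(x),Y_t^k(x)$ either does not depend on $x$ or tends to $\infty$ with $x$, and its ratio to $x$ converges. Both the alternative and the limit are determined by the functions $h$. So $w_k$ and $J$ are well defined and non-random.

Let $K,\rho,t_k$ be the constants for $S=Y_0$. The right side of \eqref{e:dom} is a.s.\ finite, by Proposition~\ref{p:cover} applied to it. For $x>0$, the proof of Proposition~\ref{p:dom} applies to the modified path, which agrees with the original one in the remote past. It gives \eqref{e:dom} for $Y_0^k(x)$, with $x$ in place of $\xi_k$. Hence $w_k\le K\rho^{-2k}<1/t_k$.

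Let $\Phi$ be either $1$ or the variable $W$ of the previous proof, and let $\Phi^k(x)$ be its value on the modified path. The limit $\Phi^k(\infty)$ exists; for $\Phi=W$ it equals $W\mathbf 1(k\in J)$. Put $B_k(v)=\{x>t_kv:Y_0^k(x)>v\}$. Using Proposition~\ref{p:cover}, split $\{Y_0>v\}$ according to the smallest $k$ with $\xi_k>t_kv$. The variable $\xi_k$ is independent of the earlier path and the other noise variables taken together, so for large $v$
\begin{equation}\label{e:split}
\frac{\E[\Phi;Y_0>v]}{\Fb(v)}
=\sum_{k\ge1}\E\bigg[\mathbf 1(\xi_j\le t_jv\text{ for all }j<k)\,
\frac1{\Fb(v)}\int_{B_k(v)}\Phi^k(x)\,\mathrm dF(x)\bigg].
\end{equation}

Fix $k$ and an outcome, and let $v\to\infty$. The indicator is eventually $1$. Let $\eta>0$. Since $Y_0^k(x)/x\to w_k<1/t_k$, the set $B_k(v)$ is eventually contained in $(v/(w_k+\eta),\infty)$. If $\eta<w_k$, it also eventually contains $(v/(w_k-\eta),\infty)$. By regular variation, the expression in square brackets tends to $w_k^\theta\Phi^k(\infty)$. It is bounded by $\Fb(t_kv)/\Fb(v)\le C\kappa^k$, so dominated convergence in \eqref{e:split} yields
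\[
\frac{\pr(Y_0>v)}{\Fb(v)}\to\sum_{k\ge1}w_k^\theta,\qquad
\frac{\E[W;Y_0>v]}{\Fb(v)}\to\E W\sum_{k\in J}w_k^\theta.
\]
The first limit is finite and at least $w_1^\theta=1$. Dividing gives the formula.
\end{proof}

\end{document}
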